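# A short convergence proof for regularized joint chance constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Adam, Branda, Heitsch and Henrion for regularized joint chance constrained problems with finitely many scenarios and continuously differentiable data. Every limit of stationary points of the regularized problems satisfies Fritz John conditions for the relaxed problem. Under a Mangasarian–Fromovitz condition for the scenarios with positive limit weight and the deterministic constraints, it is stationary. If the data are also convex, it is a local minimum. The proof rests on comparing two values of one linear function. Our constraint qualification is the one used in the original proof. The original statement refers instead to inclusion-minimal sets of scenarios, and we show that it is false under that literal reading. For affine constraints no qualification is needed.

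**Keywords:** Chance constrained programming; Regularization; Stationary points; Constraint qualifications.

**AMS classification:** 90C15, 90C26, 90C46.

## 1 Introduction

Decisions under uncertainty often have to satisfy random constraints with a prescribed probability. If there are finitely many scenarios, each of them can be given a weight in $[0,1]$, and its constraints are enforced whenever the weight is positive. The resulting relaxed problem is smooth but degenerate, so it is approached through a sequence of regularized problems. One then has to show that their stationary points converge to stationary points of the relaxed problem.

We begin with the earlier work. Regularizations of this kind go back to Scholtes [7]. Adam and Branda [1] proved convergence for individual chance constraints. Adam, Branda, Heitsch and Henrion extended the result to joint constraints in [2, Theorem 3], which is the theorem studied here. The argument of [1] was adapted to cardinality constraints in [3, Theorem 3.1], and [5] analyzes that setting further under a linear independence condition. Recently, [6] treated a lifted formulation of convex chance constrained problems by exact penalization.

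The difficulty is to show that scenarios whose weights tend to zero leave no multiplier in the limit. The proofs in [2, 3], whose method comes from [1], match a decreasing weight with an increasing one and compare the two multipliers by a case analysis. They do this twice, first to bound the multipliers and then to identify the support of their limit. We know of no shorter published argument.

The contributions of this paper are as follows.

- We replace the matching argument by one inequality. Along a subsequence with fixed active constraints, a single weight vector solves all the linear programs contained in the optimality conditions. Comparing it with the limit weights controls all the unwanted multipliers at once. One passage to the limit then finishes the proof.
- We correct the hypothesis. The proof in [2] uses a Mangasarian–Fromovitz condition for the scenarios with positive limit weight, and so does ours. The statement in [2] refers to a condition for minimal sets of scenarios. An example shows that both of its conclusions can fail under that condition.
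- We show that the constraint qualification can be omitted when all constraints are affine.

The feasibility argument and the use of condition (4d) below are taken from [2]. Normalizing multipliers is standard, as is the fact about linear programs that we use. The convex case follows from the classical sufficiency argument for the Karush–Kuhn–Tucker conditions; see [4] for its counterpart under cardinality constraints. No result of these papers is used in our proofs.

Section 2 states the results, Section 3 discusses the constraint qualification, and the Appendix contains the proofs. All references to [2] concern its version of July 16, 2018.

## 2 Methodology and results

We consider the problem

$$
\begin{aligned}
&\underset{x}{\text{minimize}}\ f(x)\\
&\text{subject to } \mathbb P\big(g_k(x,\xi)\le 0,\ k=1,\dots,K\big)\ge 1-\varepsilon,\\
&\qquad\qquad\ h_j(x)\le 0,\ j=1,\dots,J,
\end{aligned}\tag{1}
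$$

where $0<\varepsilon<1$ and $\xi$ takes the values $\xi_1,\dots,\xi_S$ with probabilities $p_1,\dots,p_S$. The functions $f$, $g_{ik}:=g_k(\cdot,\xi_i)$ and $h_j$ are continuously differentiable on $\mathbb R^n$.

### 2.1 Relaxed and regularized problems

Let $Y:=\{y\in[0,1]^S:\ p^\top y\ge 1-\varepsilon\}$. The relaxed problem is

$$
\underset{x,\ y\in Y}{\text{minimize}}\ f(x)\quad\text{subject to}\quad y_i\,g_{ik}(x)\le 0,\quad h_j(x)\le 0\quad\text{for all } i,k,j. \tag{2}
$$

For $t>0$, the regularized problem is

$$
\underset{x,\ y\in Y}{\text{minimize}}\ f(x)\quad\text{subject to}\quad y_i\le\phi_t(g_{ik}(x)),\quad h_j(x)\le 0\quad\text{for all } i,k,j. \tag{3}
$$

The functions $\phi_t:\mathbb R\to\mathbb R$ are continuously differentiable and strictly decreasing, and they satisfy

$$\phi_t(0)=1,\tag{4a}$$

$$\phi_t(z)>0\quad\text{for all } z,\tag{4b}$$

$$\phi_t(z^t)\to0\quad\text{if } z^t\to z>0,\tag{4c}$$

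$$\frac{\phi_t'(z^t)}{\phi_t'(w^t)}\to0\quad\text{if } z^t,w^t\ge0,\quad \phi_t(z^t)\searrow0,\quad \phi_t(w^t)\to c>0.\tag{4d}$$

Limits are taken along arbitrary sequences $t\to\infty$, and (4d) includes that the quotient is defined for large $t$. These are the conditions [2, (9)], except that we need (4d) only for nonnegative arguments. They hold, for instance, when $\phi_t(z)=e^{-tz}$ for $z\ge0$.

For a feasible point $(\bar x,\bar y)$ of (2), put

$$
E:=\{(i,k):\ \bar y_i>0,\ g_{ik}(\bar x)=0\},\qquad J_0:=\{j:\ h_j(\bar x)=0\},
$$

and consider the equation

$$
\lambda_0\nabla f(\bar x)+\sum_{(i,k)\in E}\lambda_{ik}\nabla g_{ik}(\bar x)+\sum_{j\in J_0}\mu_j\nabla h_j(\bar x)=0.\tag{5}
$$

The point is *stationary for* (2) if (5) holds with $\lambda_0=1$ and $\lambda_{ik},\mu_j\ge0$. This is the system [2, (7)].

A feasible point $(x^t,y^t)$ is *stationary for* (3) if it satisfies the Karush–Kuhn–Tucker conditions

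$$
\nabla f(x^t)+\sum_{i,k}\lambda^t_{ik}\nabla g_{ik}(x^t)+\sum_j\mu^t_j\nabla h_j(x^t)=0,\qquad \lambda^t_{ik}:=-\gamma^t_{ik}\,\phi_t'(g_{ik}(x^t))\ge 0,\tag{6a}
$$

$$
\sum_k\gamma^t_{ik}=\alpha^tp_i-\beta^t_i,\qquad i=1,\dots,S.\tag{6b}
$$

Here $\alpha^t,\gamma^t_{ik},\mu^t_j\ge0$ belong to the constraints $p^\top y\ge1-\varepsilon$, $y_i\le\phi_t(g_{ik}(x))$ and $h_j(x)\le0$, respectively, and vanish when these are inactive. Further, $\beta^t_i>0$ requires $y^t_i=1$, and $\beta^t_i<0$ requires $y_i^t=0$.

Equation (6b) and the conditions on $\alpha^t,\beta^t$ are exactly the optimality conditions at $y^t$ for the linear program

$$
\underset{y\in Y}{\text{minimize}}\ \sum_{i,k}\gamma^t_{ik}\,y_i.\tag{7}
$$

They depend on $y^t$ only through the set of active constraints of $Y$. Hence *every point of $Y$ with the same active constraints as $y^t$ also solves* (7). The proof is built on this observation.

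### 2.2 Convergence

**Assumption 1.** No nontrivial nonnegative combination of the vectors $\nabla g_{ik}(\bar x)$, $(i,k)\in E$, and $\nabla h_j(\bar x)$, $j\in J_0$, equals zero.

**Theorem 1.** *Let $(x^t,y^t)$ be stationary points of* (3) *converging to $(\bar x,\bar y)$ as $t\to\infty$.*

1. *The point $(\bar x,\bar y)$ is feasible for* (2)*, and* (5) *holds with nonnegative multipliers $\lambda_0,\lambda_{ik},\mu_j$ that are not all zero.*
2. *If Assumption 1 holds at $(\bar x,\bar y)$, then this point is stationary for* (2)*.*
3. *If, in addition, $f$, $g_{ik}$ and $h_j$ are all convex, then it is a local minimum of* (2)*.*

Parts 2 and 3 are the conclusions of [2, Theorem 3]. The same argument also handles affine constraints, a case left out of that theorem.

**Proposition 1.** *If all $g_{ik}$ and $h_j$ are affine, then parts 2 and 3 of Theorem 1 hold without Assumption 1.*

## 3 Role of the constraint qualification

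Call a set $I$ of scenarios *admissible* at $\bar x$ if

$$
\{i:\max_k g_{ik}(\bar x)<0\}\subset I\subset\{i:\max_k g_{ik}(\bar x)\le0\},\qquad \sum_{i\in I}p_i\ge1-\varepsilon.
$$

As printed, [2, Theorem 3] assumes positive linear independence of the active gradients $\nabla g_{ik}(\bar x)$, $i\in I$, and $\nabla h_j(\bar x)$ for every *inclusion-minimal* admissible set $I$. Assumption 1 is the same requirement for the single admissible set

$$
\bar I:=\{i:\bar y_i>0\}\cup\{i:\max_k g_{ik}(\bar x)<0\}.
$$

Thus Theorem 1 contains the printed statement whenever $\bar I$ is minimal. It contains it in general once the word "minimal" is deleted.

Assumption 1 is also what the original proof invokes after [2, (33)], and it is the condition imposed on the relaxed problem in [2, Theorem 1]. The following example shows that minimal sets alone do not suffice.

**Example 1.** Let $n=S=3$, $K=1$, $J=0$, $p_i=\frac13$ and $\varepsilon=\frac23$. Take $\phi_t(z)=e^{-tz}$, which satisfies (4d) for arguments of either sign. Omitting the index $k$, define the convex functions

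$$
f(x)=-4x_2-x_3,\qquad g_1(x)=x_1+x_2^2,\qquad g_2(x)=-x_1+x_2^2,\qquad g_3(x)=x_3.
$$

For $u>0$ put

$$
t=\frac{\ln(2+u)}{u^2},\qquad x^t=\Big(0,\ u,\ \frac{\ln(1+2/u)}{t}\Big),\qquad y^t=\frac{(1,1,u)}{2+u}.
$$

Then $y^t_i=\phi_t(g_i(x^t))$ for all $i$, and $p^\top y^t=1-\varepsilon$. Choose $\gamma^t_i=(2+u)/(tu)$, $\alpha^t=3\gamma^t_1$ and $\beta^t=0$. Then (6b) holds, $\lambda^t=(1/u,1/u,1)$, and (6a) reads

$$
(0,-4,-1)+\tfrac1u(1,2u,0)+\tfrac1u(-1,2u,0)+(0,0,1)=0.
$$

So $(x^t,y^t)$ is stationary for (3). As $u\searrow0$, we have $t\to\infty$, $x^t\to\bar x=0$ and $y^t\to\bar y=(\frac12,\frac12,0)$.

The minimal admissible sets at $\bar x$ are the three singletons, and each $\nabla g_i(0)$ is nonzero. The printed hypothesis therefore holds.

However, the limit is not stationary for (2), because the second component of $\nabla f(0)$ is $-4$ while that of every $\nabla g_i(0)$ is zero. Nor is it a local minimum, because $((0,0,s),\bar y)$ is feasible for every $s>0$ and has objective value $-s$. Assumption 1 fails here, since $\nabla g_1(0)+\nabla g_2(0)=0$.

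## Conclusions

The convergence theorem of [2] follows from fixing the active constraints and comparing two weight vectors in the linear program (7). This comparison replaces both auxiliary lemmas of the original proof, and no separate boundedness argument is needed. The theorem holds under the constraint qualification for the scenarios with positive limit weight, or for affine constraints. It does not hold under the qualification for minimal scenario sets alone.

## A Proofs

*Proof of Theorem 1.* If $g_{ik}(\bar x)>0$, then $0\le y^t_i\le\phi_t(g_{ik}(x^t))\to0$ by (4c), so $\bar y_i=0$. The other constraints of (2) pass to the limit, so $(\bar x,\bar y)$ is feasible.

Pass to a subsequence along which the same constraints of (3), including those defining $Y$, are active and each $y^t_i$ is monotone. Fix one of its terms, $(x^*,y^*)$. Let $A$ be the set of pairs $(i,k)$ with $y^t_i=\phi_t(g_{ik}(x^t))$. Split it into $A_+$, where $\bar y_i>0$, and $A_0$, where $\bar y_i=0$. For $(i,k)\in A$ we have $y^t_i>0$ by (4b), and $g_{ik}(x^t)\ge0$ because $y_i^t\le1=\phi_t(0)$. Feasibility of the limit then gives $A_+\subset E$.

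Since $y^*$ has the same active constraints as $y^t$, it solves (7) *for every* $t$ in the subsequence. Comparing it with $\bar y\in Y$ gives

$$
\sum_{(i,k)\in A}\gamma^t_{ik}\,y^*_i\ \le\ \sum_{(i,k)\in A_+}\gamma^t_{ik}\,\bar y_i.\tag{8}
$$

Fix $(i,k)\in A_0$. Keep only its term on the left, use $\bar y\le1$ on the right, and multiply by $|\phi_t'(g_{ik}(x^t))|$. For large $t$ this yields

$$
y^*_i\,\lambda^t_{ik}\ \le\ \sum_{(m,l)\in A_+}\frac{\phi_t'(g_{ik}(x^t))}{\phi_t'(g_{ml}(x^t))}\,\lambda^t_{ml}.\tag{9}
$$

Each quotient tends to zero by (4d), since $\phi_t(g_{ik}(x^t))=y^t_i\searrow0$ and $\phi_t(g_{ml}(x^t))=y^t_m\to\bar y_m>0$. As $y^*_i$ is a positive constant, we get

$$
\frac{\lambda^t_{ik}}{M^t}\to0\quad\text{for }(i,k)\in A_0,\qquad\text{where } M^t:=1+\sum_{m,l}\lambda^t_{ml}+\sum_j\mu^t_j.
$$

Along a further subsequence, $(1,\lambda^t,\mu^t)/M^t$ converges to a point $(\lambda_0,\lambda,\mu)$ of the unit simplex. Here $\lambda$ vanishes outside $A_+\subset E$, and $\mu$ vanishes outside $J_0$. Dividing (6a) by $M^t$ and passing to the limit gives (5), which proves part 1. Assumption 1 excludes $\lambda_0=0$, and division by $\lambda_0$ proves part 2.

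For part 3, take the multipliers with $\lambda_0=1$. The convex function

$$L:=f+\sum_{(i,k)\in E}\lambda_{ik}g_{ik}+\sum_{j\in J_0}\mu_jh_j$$

has zero gradient at $\bar x$, so $\bar x$ minimizes it. If $(x,y)$ is feasible for (2) and $y$ is close to $\bar y$, then $y_i>0$ and hence $g_{ik}(x)\le0$ for all $(i,k)\in E$. Therefore $f(x)\ge L(x)\ge L(\bar x)=f(\bar x)$. □

*Proof of Proposition 1.* Keep the notation above and put

$$
B:=\{(m,l)\in A_+:\ y^*_m<1\},\qquad a^t:=\sum_{A_0}\lambda^t_{ik},\qquad b^t:=\sum_{B}\lambda^t_{ml}.
$$

Rearranging (8) gives

$$
\sum_{A_0}\gamma^t_{ik}\,y^*_i\le\sum_{A_+}\gamma^t_{ml}\,(\bar y_m-y^*_m)\le\sum_B\gamma^t_{ml}.
$$

Thus (9) holds with $B$ in place of $A_+$, and $a^t\le\eta^tb^t$ for some $\eta^t\to0$.

Take the inner product of (6a) with $x^*-\bar x$. The active $h_j$ vanish at both points, so they contribute nothing. For $(m,l)\in A_+$ we have $\nabla g_{ml}^\top(x^*-\bar x)=g_{ml}(x^*)\ge0$, and the inequality is strict on $B$ by (4a). Hence $b^t\le C(1+a^t)$ for a constant $C$, and consequently $a^t\to0$.

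By (6a), $-\nabla f(\bar x)$ is now a limit of nonnegative combinations of the constant vectors $\nabla g_{ik}$, $(i,k)\in E$, and $\nabla h_j$, $j\in J_0$. A finitely generated cone is closed, so $(\bar x,\bar y)$ is stationary for (2). The proof of part 3 used only stationarity and convexity, so it applies unchanged. □
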